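# On Exponentially Many Reversals of the Tradeoff Between Robustness and Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang and Liu [9] observed that a larger adversarial training radius improves average robust accuracy but widens the gap between classes. They explained this with linear classifiers on two spherical Gaussians. We ask how much of the explanation survives for other covariances, keeping linear classifiers, the population risk and $\ell_\infty$-attacks. For every $d\ge4$ we construct two balanced Gaussian classes in $\mathbb R^d$ and $3^{d-3}$ training radii along which the average robust accuracy strictly increases. Along the same radii, the class-wise robust accuracies alternate between $(75\%,75\%)$ and $(100\%,50\%)$, to any prescribed precision. The two covariances are proportional except in three diagonal entries. Among classifiers that beat chance on both classes, no larger swing is possible. For such classifiers we also prove that the number of reversals is at most $3^d\,\mathrm{poly}(d)$ when the covariances are proportional up to bounded rank, which matches the construction, and at most $9^d\,\mathrm{poly}(d)$ in general. Finally, for imbalanced classes with a shared covariance, exponentially many reversals can occur even though the trained model is optimal among all classifiers.

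## 1 Introduction

Adversarial training (AT) [10] often protects some classes much better than others [14]. Ma, Wang and Liu [9] studied how this disparity depends on the strength of training. They fixed a test radius, raised the training radius towards it, and measured the variance of class-wise robust accuracy (VCRA). In their experiments the average robust accuracy and the VCRA rose together.

Their explanation [9, Theorem 5.5] concerns two spherical Gaussians in which class "$-1$" has the larger variance. In that model the weight vector stays fixed and only the threshold moves. One class steadily gains and the other steadily loses. For other covariances the weight vector moves too, which leads to the following question.

> For two Gaussian classes, how many times, and by how much, can robust fairness switch between worsening and improving as the training radius grows?

We show that it can switch exponentially many times, between almost perfect fairness and almost complete neglect of one class. This happens even if class "$-1$" has at least as much variance in every direction. Our results concern exact minimizers of the population $\ell_\infty$-robust risk over linear classifiers.

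- We construct balanced classes in $\mathbb R^d$ whose VCRA alternates between nearly $0$ and nearly $1/16$ along $3^{d-3}$ radii, while the average robust accuracy strictly increases along them. With independent features, any prescribed pattern of fair and unfair outcomes on $d-2$ prescribed radii can occur.
- For any unequal priors, we construct classes with a shared covariance whose VCRA goes up and down along $2^{d-1}$ radii. Here no nonlinear classifier does better in training. These reversals are small.
- For models whose class-wise robust accuracies exceed $1/2$, we bound the number of reversals. The base $3$ is exact for covariances that are proportional up to any fixed rank $k\ge3$. For arbitrary covariances the base lies between $3$ and $9$. For independent features the number is polynomial in $d$.

## 2 Related Work

**Robust fairness.** Xu et al. [14] and Ma et al. [9] analyze spherical Gaussians. The closest later work is by Hu et al. [8], who allow any shared covariance. They prove that, under class imbalance, the robust classifier has a larger disparity of *standard* accuracy than the natural one. They explicitly leave aside the disparity of *robust* accuracy, which is our subject. Wei et al. [13] observe that worst-class robustness fluctuates between training epochs. Our reversals occur between exact optima and involve no optimization or sampling noise. We know of no earlier bounds on their number for non-spherical Gaussians.

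**Optimal robust classifiers.** For Gaussians with a shared covariance, optimal robust classifiers are linear [1, 3, 5], and we reuse the shifting argument behind this fact. Hu et al. [8] note that the weights then solve a regularized regression problem. Lemma 4.1 extends their observation to unequal covariances.

**Regularization paths.** Exponentially long paths are known for support vector machines [7] and for the Lasso [11]. Our exponential counts start from the Lasso instance of Mairal and Yu [11]. A long path does not by itself make a performance measure oscillate: with balanced classes and a shared covariance, the VCRA is zero along the whole path. The new steps are to turn features of the path into changes of fairness, and to bound the number of such changes for a nonconvex risk.

## 3 Notation and Definition

We write $'$ for transpose, $\oplus$ for the block-diagonal sum, $\preceq$ for the semidefinite order and $t^+=\max(t,0)$. The standard Gaussian density and c.d.f. are $\varphi$ and $\Phi$.

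**Data.** In a *mixture*, the label $y=\pm1$ has probability $\alpha_\pm>0$, and $x\mid y=\pm1\sim\mathcal N(\pm\mu,\Sigma_\pm)$ with $\Sigma_\pm$ positive definite. Any two means can be made opposite by a translation. The mixture is *balanced* if $\alpha_\pm=1/2$.

**Adversarial training.** Let $f(x)=\mathrm{sign}(w'x+b)$ with $w\ne0$, and let $\sigma_\pm(w)=\sqrt{w'\Sigma_\pm w}$. Under an $\ell_\infty$-attack of radius $r$, the class-wise robust accuracies are
$$p_\pm(f,r)=\Phi(z_\pm),\qquad z_\pm=\frac{w'\mu\pm b-r\|w\|_1}{\sigma_\pm(w)}.$$
We call $z=(z_+,z_-)$ the *scores* of $f$ at radius $r$. Constant classifiers are also allowed. The average robust accuracy is $P(f,r)=\alpha_+p_+(f,r)+\alpha_-p_-(f,r)$. A linear classifier is *$\epsilon$-optimal* if it maximizes $P(\cdot,\epsilon)$ among linear classifiers.

**Fairness.** As in [9], we fix a test radius $\tau>0$, use training radii $\epsilon\le\tau$, and put
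$$\mathrm{VCRA}(f)=\tfrac14\big(p_+(f,\tau)-p_-(f,\tau)\big)^2 .$$

**Definition 3.1.** (Zigzag). Radii $0\le\epsilon_1<\dots<\epsilon_N\le\tau$ form a *zigzag of length $N$* if $\epsilon_i$-optimal classifiers $f_i$ exist and every choice of them satisfies two conditions:

1. $p_\pm(f_i,\tau)>1/2$ for all $i$.
2. The differences $\mathrm{VCRA}(f_{i+1})-\mathrm{VCRA}(f_i)$ are nonzero and alternate in sign.

A zigzag of length $N$ contains $N-2$ reversals. If the signed gap $p_+-p_-$ is monotone in $\epsilon$, as in the argument of [9], then $N\le3$. Condition 1 confines the VCRA to $[0,1/16)$.

## 4 Exploration of the Training Path

For a vector $m$ and a positive definite matrix $M$, consider the Lasso objective
$$J(v;m,M,r)=m'v-r\|v\|_1-\tfrac12v'Mv .$$
Let $v(m,M,r)$ be its unique maximizer and $F(m,M,r)$ its maximum. Both are continuous. If the maximizer $v\neq0$ has support $S$ and signs $s$ on $S$, the optimality conditions give
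$$v_S=M_{SS}^{-1}(m_S-rs),\qquad \|m-Mv\|_\infty=r,\qquad m'v-r\|v\|_1=v'Mv. \tag{1}$$
Put $g(t)=t/(2\varphi(t))$. This function increases from $0$ to $\infty$ on $[0,\infty)$.

**Lemma 4.1.** *Suppose $(w,b)$ is $\epsilon$-optimal and its scores $z_\pm$ at radius $\epsilon$ are positive. After a positive rescaling of $(w,b)$, we have $\sigma_\pm(w)=2\alpha_\pm\varphi(z_\pm)$ and*
$$w=v(\mu,M,\epsilon),\qquad M=\frac{g(z_+)}{2\alpha_+}\Sigma_++\frac{g(z_-)}{2\alpha_-}\Sigma_- .$$

The proof is in Appendix A.1. Thus AT solves a Lasso problem whose matrix depends on how the classifier divides its errors between the classes. We will combine this feedback with the following known example.

**Proposition 4.2.** ([11, Proposition 2]). *Let $X_1=(1)$ and*
$$X_{n+1}=\begin{pmatrix}X_n&2a_{n+1}\mathbf 1\\0&a_{n+1}\end{pmatrix},$$
*where $a_{n+1}>0$ is any number that is sufficiently small given $X_n$. Let $\mathcal L_n$ list the sign patterns on the linear pieces of $r\mapsto v(X_n'\mathbf1,X_n'X_n,r)$, in order of decreasing $r>0$. Then $\mathcal L_1=(0,1)$. If $\mathcal L_n=(s^1=0,s^2,\dots,s^l)$, then $\mathcal L_{n+1}$ is*
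$$(s^1,0),\dots,(s^l,0),\quad (s^l,1),\dots,(s^1,1),\quad(-s^2,1),\dots,(-s^l,1).$$

## 5 Theoretical Analysis

Given $\kappa>0$, we call a pair of class-wise accuracies *$\kappa$-fair* if it is within $\kappa$ of $(3/4,3/4)$ in each coordinate. We call it *$\kappa$-unfair* if it is within $\kappa$ of $(1,1/2)$ in each coordinate. Throughout, $0<\kappa<1/8$, so the two cases are disjoint.

### 5.1 A Model with Two Kinds of Optima

**Lemma 5.1.** *For every $\kappa$ there is a balanced mixture $(\mu^0,\Sigma^0_\pm)$ in $\mathbb R^2$, with diagonal covariances $\Sigma^0_+\preceq\Sigma^0_-$, such that the following holds at radius $0$. The optimal accuracy $p_0$ exceeds $3/4$. The scores of the optimal classifiers form a set $T=T_1\cup T_2$, where $T_1,T_2\subset(0,\infty)^2$ are nonempty and compact. The accuracies are $\kappa$-fair on $T_1$ and $\kappa$-unfair on $T_2$.*

The proof is in Appendix A.2. We next append weak features to this model. They can be tuned to help both kinds of optima equally, and then a quadratic form of our choice breaks the tie.

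**Theorem 5.2.** *Let $m\in\mathbb R^n$, let $\Gamma$ be positive definite and let $H$ be symmetric. Let $0\le\epsilon_1<\dots<\epsilon_N\le\tau$ and $v_i=v(m,\Gamma,\epsilon_i)$, and suppose $v_i'Hv_i\ne0$ for all $i$. For every $\kappa$ there is a balanced mixture in $\mathbb R^{n+2}$ with $\Sigma_+\preceq\Sigma_-$ in which $\epsilon_i$-optimal classifiers $f_i$ exist, and every choice of them satisfies:*

*(a) The accuracies $p_\pm(f_i,\tau)$ exceed $1/2$. They are $\kappa$-fair if $v_i'Hv_i>0$ and $\kappa$-unfair if $v_i'Hv_i<0$.*

*(b) $P(f_1,\tau)<\dots<P(f_N,\tau)$.*

*The covariances have the form $\Sigma_+=D_+\oplus(c_+\Gamma+c_0H)$ and $\Sigma_-=D_-\oplus c_-\Gamma$, with diagonal $2\times2$ matrices $D_\pm$ and constants $c_\pm,c_0>0$.*

The proof is in Appendix A.3.

### 5.2 Reversals of the Tradeoff for Balanced Classes

**Theorem 5.3.** *For all $d\ge4$, $\tau>0$ and $\kappa$, there is a balanced mixture in $\mathbb R^d$ with a zigzag of length $3^{d-3}$. Along it, the average robust accuracy at radius $\tau$ strictly increases, and the class-wise robust accuracies are alternately $\kappa$-fair and $\kappa$-unfair. Moreover, $\Sigma_+\preceq\Sigma_-$, and for some $\gamma>0$ the matrix $\Sigma_--\gamma\Sigma_+$ is diagonal with at most three nonzero entries.*

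**Corollary 5.4.** *Fix $\kappa$ and any radii $0\le\epsilon_1<\dots<\epsilon_N\le\tau$, and mark each radius "fair" or "unfair". There is a balanced mixture in $\mathbb R^{N+2}$ with diagonal covariances $\Sigma_+\preceq\Sigma_-$ in which the $\epsilon_i$-optimal classifiers are $\kappa$-fair or $\kappa$-unfair at radius $\tau$, as marked. Their average robust accuracies strictly increase with $i$.*

Both proofs are in Appendix A.4. In Theorem 5.3 the VCRA is alternately at most $\kappa^2$ and at least $(1/4-\kappa)^2$, so it sweeps almost all of $[0,1/16)$ at every step. The condition $\Sigma_+\preceq\Sigma_-$ is the matrix form of the hypothesis $\sigma_+\le\sigma_-$ in [9]. By Corollary 5.4, six independent features suffice to produce any of the sixteen patterns on the four training radii used there.

### 5.3 Classes with a Shared Covariance

One might attribute these reversals to competing optima, or to the restriction to linear models. Neither is necessary.

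**Theorem 5.5.** *For all $d\ge3$, $\tau>0$ and priors $\alpha_+>\alpha_-$, there is a mixture in $\mathbb R^d$ with $\Sigma_+=\Sigma_-$ and a zigzag of length $2^{d-1}$. For every $\epsilon\in[0,\tau]$, its $\epsilon$-optimal classifier $f_\epsilon$ is unique and is optimal among all Borel classifiers. The function $\epsilon\mapsto P(f_\epsilon,\tau)$ is strictly increasing on $[0,\tau]$.*

The proof is in Appendix A.5. Stronger training has two effects here. It moves the threshold towards the minority class, which widens the gap and is the effect found in [9]. It also rotates the weights towards a more robust direction, which narrows the gap. In our example the two effects take turns dominating.

## 6 Limits on the Number of Reversals

**Theorem 6.1.** *There is an absolute constant $C$, and a constant $C_k$ for each $k\ge0$, such that the following holds. For any mixture in $\mathbb R^d$ with $d\ge2$, any priors and any $\tau$, every zigzag has length at most:*

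*(a) $d^{C}\,9^d$ in general;*

*(b) $d^{C_k}\,3^d$ if $\Sigma_--\gamma\Sigma_+$ has rank at most $k$ for some $\gamma>0$;*

*(c) $d^C$ if $\Sigma_+$ and $\Sigma_-$ are diagonal.*

The proof is in Appendix A.6. Counting sign patterns is not enough, because the risk is nonconvex and the optimum may jump away from a pattern and later return. We control these returns with Davenport–Schinzel sequences.

For each fixed $k\ge3$, Theorems 5.3 and 6.1 show that the longest zigzag in case (b) has length $3^{d+O(\log d)}$. The base remains undetermined for arbitrary covariances, where it lies in $[3,9]$, and for a shared covariance, where it lies in $[2,3]$.

Our examples are worst cases. They are badly conditioned, and the gains in average accuracy are tiny. Near ties are unavoidable in any long zigzag, since
$$0\le P(f_i,\epsilon_i)-P(f_{i+1},\epsilon_i)\le P(f_i,\epsilon_i)-P(f_{i+1},\epsilon_{i+1})$$
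and the right-hand sides sum to at most $1$.

## 7 Conclusion

The monotone tradeoff between average robustness and robust fairness does not extend from spherical to general Gaussian classes. For optimal linear classifiers it can reverse exponentially often, with almost maximal amplitude, and we have determined the exponential rate for covariances that are proportional up to a fixed rank of at least three. These results do not contradict the experiments of [9]. They show that an explanation of those experiments needs more than Gaussianity and an ordering of the class variances.

## A Proofs

In a balanced mixture, $P\to1/2$ as $|b|\to\infty$, uniformly over $\|w\|_2=1$. Hence an optimal classifier exists whenever some classifier has $P>1/2$.

### A.1 Proof of Lemma 4.1

Stationarity in $b$ gives $\alpha_+\varphi(z_+)/\sigma_+=\alpha_-\varphi(z_-)/\sigma_-$. Rescale $(w,b)$ so that both sides equal $1/2$. Let $\partial_h$ denote the one-sided derivative with respect to $w$ in a direction $h$. Optimality gives
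$$0\ge\partial_hP=\sum_\pm\frac12\Big(\mu'h-\epsilon\,\partial_h\|w\|_1-\frac{z_\pm}{\sigma_\pm}w'\Sigma_\pm h\Big)=\mu'h-\epsilon\,\partial_h\|w\|_1-w'Mh .$$
The last expression is $\partial_hJ(w;\mu,M,\epsilon)$. Since $J$ is concave and $h$ is arbitrary, $w$ maximizes $J$. ∎

### A.2 Proof of Lemma 5.1

Let $t_0=\Phi^{-1}(3/4)$. For $t>0$ and small $\zeta>0$, take
$$\mu^0=(\zeta,t)',\qquad\Sigma_+^0=\mathrm{diag}(\zeta^4,1),\qquad\Sigma^0_-=I .$$
The classifier $\mathrm{sign}(x_1)$ has scores $(1/\zeta,\zeta)$, and $\Phi(1/\zeta)+\Phi(\zeta)>3/2$ for small $\zeta$. The classifier $\mathrm{sign}(x_2)$ has scores $(t,t)$. So every optimal classifier satisfies
$$p_++p_->3/2,\qquad p_++p_-\ge2\Phi(t). \tag{2}$$
In particular, its scores are positive.

Normalize $\|w\|_2=1$, so that $|b|\le\|\mu^0\|_2$. For fixed $\zeta$ and $t$ in a compact interval, the triples $(t,w,b)$ with $(w,b)$ optimal therefore form a compact set. From $z_+\sigma_++z_-\sigma_-=2w'\mu^0$, $\sigma_+\ge|w_2|$ and $\sigma_-=1$, we obtain
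$$z_-\le2\zeta+(2t-z_+)^+. \tag{3}$$

Consider $a\mapsto\Phi(a)+\Phi((2t-a)^+)$ on $[0,\infty]$. It is strictly concave and symmetric on $[0,2t]$, and strictly increasing afterwards. Its maximum is $\max\{2\Phi(t),3/2\}$. This is attained only at $a=t$ (when $t\ge t_0$) and at $a=\infty$ (when $t\le t_0$). Together with (2) and (3), this gives:

$(*)$ If $\zeta_j\to0$ and $t_j\to t>0$, every limit point of optimal accuracy pairs is either $(\Phi(t),\Phi(t))$ with $t\ge t_0$, or $(1,1/2)$ with $t\le t_0$.

By $(*)$ at $t_0$, there is $\rho\in(0,t_0)$ such that all optimal pairs are $\kappa$-fair or $\kappa$-unfair whenever $|t-t_0|\le\rho$ and $\zeta\le\rho$. Shrink $\rho$ so that $\Phi(t_0+\rho)<3/4+\kappa$. By $(*)$ at $t_0\pm\rho$, we can fix a small $\zeta\le\rho$ for which the optimal pairs are $\kappa$-fair at $t_0+\rho$ and $\kappa$-unfair at $t_0-\rho$.

The values $t\in[t_0-\rho,t_0+\rho]$ that admit a $\kappa$-fair optimum form a nonempty closed set. So do those that admit a $\kappa$-unfair optimum. The two sets cover an interval, so they intersect. Any $t$ in the intersection proves the lemma. ∎

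### A.3 Proof of Theorem 5.2

**Step 1: making the new features equally useful.** Apply Lemma 5.1 with a tolerance smaller than $\kappa$. As the tolerance tends to zero, $T_1$ approaches $(t_0,t_0)$ and $T_2$ approaches $(\infty,0)$. We may therefore assume that
$$g(\tilde z_-)<g(z_-)\quad\text{and}\quad g(z_+)+g(z_-)<g(\tilde z_+)\qquad\text{for all }z\in T_1,\ \tilde z\in T_2. \tag{4}$$

Let $\ell_\beta(z)=\beta g(z_+)+(1-\beta)g(z_-)$. By (4), the continuous function $\min_{T_1}\ell_\beta-\min_{T_2}\ell_\beta$ is positive at $\beta=0$ and negative at $\beta=1/2$. Fix $\beta\in(0,1/2)$ at which the two minima have a common value $\ell>0$. Then $\nu(z)=\ell_\beta(z)/\ell$ is at least $1$ on $T$, and it equals $1$ at some $z^1\in T_1$ and some $z^2\in T_2$.

Put
$$\Gamma_+=\frac\beta\ell\Gamma+\eta H,\qquad\Gamma_-=\frac{1-\beta}\ell\Gamma .$$
For small $\eta>0$ we have $0\prec\Gamma_+\preceq\Gamma_-$. For $z\in(0,\infty)^2$, define
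$$M(z)=g(z_+)\Gamma_++g(z_-)\Gamma_-=\nu(z)\Gamma+\eta g(z_+)H .$$

**Step 2: breaking the tie.** Write $F_i(M)=F(m,M,\epsilon_i)$, and let $Z_i$ be the set of maximizers of $F_i(M(z))$ over $z\in T$. For a small symmetric matrix $E$, let $v_E=v(m,\Gamma+E,\epsilon_i)$. Inserting each maximizer into the other problem gives
$$-\tfrac12v_i'Ev_i\le F_i(\Gamma+E)-F_i(\Gamma)\le-\tfrac12v_E'Ev_E .$$
Also, $v_E\to v_i$ as $E\to0$, and $F_i$ is nonincreasing in the semidefinite order. Hence, uniformly on $T$,
$$F_i(M(z))\le F_i\big(\Gamma+\eta g(z_+)H\big)=F_i(\Gamma)-\tfrac\eta2\,g(z_+)\,v_i'Hv_i+o(\eta),$$
with equality in the first step at $z^1$ and $z^2$.

By (4), $g(z_+)$ is uniformly smaller on $T_1$ than on $T_2$. So for small $\eta$, the point $z^1$ beats all of $T_2$ if $v_i'Hv_i>0$, and $z^2$ beats all of $T_1$ if $v_i'Hv_i<0$. That is,
$$Z_i\subset T_1\ \text{ if }v_i'Hv_i>0,\qquad Z_i\subset T_2\ \text{ if }v_i'Hv_i<0. \tag{5}$$

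As $\eta\to0$, we have $F_i(M(z))\to F_i(\Gamma)/\nu(z)$ uniformly on $T$. Here $F_i(\Gamma)>0$ because $v_i\ne0$. Thus $\nu\to1$ and $M(z)\to\Gamma$ uniformly on $Z_i$. It follows that
$$\Psi_i(z):=J\big(v(m,M(z),\epsilon_i);\,m,M(z),\tau\big)$$
tends to $J(v_i;m,\Gamma,\tau)$ uniformly on $Z_i$.

These limits strictly increase with $i$. Indeed, $v_i\neq v_{i+1}$ by the middle identity in (1). So the affine function $r\mapsto J(v_{i+1};m,\Gamma,r)-J(v_i;m,\Gamma,r)$ is negative at $\epsilon_i$ and positive at $\epsilon_{i+1}$, and hence positive at $\tau$. We now fix $\eta$ so small that (5) holds and
$$\max_{Z_i}\Psi_i<\min_{Z_{i+1}}\Psi_{i+1}\qquad(1\le i<N). \tag{6}$$

**Step 3: the mixture.** For $\delta>0$, take
$$\mu=(\delta^{-2}\mu^0,\;m),\qquad\Sigma_\pm=\delta^{-4}\Sigma^0_\pm\oplus\delta^{-1}\Gamma_\pm .$$
These covariances have the stated form and order. Writing $w=(\delta^2u,\delta v)$, the scores at radius $r$ are
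$$\frac{u'\mu^0\pm b+\delta(m'v-r\|v\|_1)-\delta^2r\|u\|_1}{\sqrt{u'\Sigma^0_\pm u+\delta\,v'\Gamma_\pm v}}. \tag{7}$$

Let $P_0(u,b)\le p_0$ be the accuracy of $(u,b)$ in the planar model. Call a planar optimum $(\bar u,\bar b)$ with scores $z$ *normalized* if $\bar u'\Sigma^0_\pm\bar u=\varphi(z_\pm)^2$. By Lemma 4.1, every $z\in T$ has a normalized optimum.

Fix $(u,b,v)$ with $u\neq0$, and let $z^0_\pm$ and $\sigma^0_\pm$ be the planar scores and standard deviations of $(u,b)$. The derivative of $P$ with respect to $\delta$ at $\delta=0$ is
$$\frac12\sum_\pm\varphi(z^0_\pm)\Big(\frac{m'v-r\|v\|_1}{\sigma^0_\pm}-\frac{z^0_\pm\,v'\Gamma_\pm v}{2(\sigma^0_\pm)^2}\Big).$$
This is continuous in $(u,b,v)$, and it equals $J(v;m,M(z),r)$ at a normalized optimum with scores $z$. The second derivative in $\delta$ is locally bounded. Therefore, if $\delta\to0$, $(u,b)$ tends to such an optimum and $v\to\bar v$, then
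$$P(f,r)=P_0(u,b)+\delta J(\bar v;m,M(z),r)+o(\delta). \tag{8}$$
In particular, for each $\tilde z\in T$ there are classifiers with
$$P(f,\epsilon_i)=p_0+\delta F_i(M(\tilde z))+o(\delta). \tag{9}$$
So $\epsilon_i$-optimal classifiers exist for small $\delta$.

**Step 4: locating every optimum.** Take any sequence $\delta\to0$ and any $\epsilon_i$-optimal classifiers $f^\delta$, with scores $z^\delta$ at radius $\epsilon_i$. By (9) and $p_0>3/4$, these scores are eventually bounded below by a positive constant.

Scale so that $\|u\|_2^2+\delta\|v\|_2^2=1$. Both numerators in (7) are positive, so $b$ is bounded. Along a subsequence, $(u,b,\sqrt\delta\,v)\to(u^*,b^*,v^*)$ and
$$z^\delta_\pm\to z_\pm=\frac{(u^*)'\mu^0\pm b^*}{\sqrt{(u^*)'\Sigma^0_\pm u^*+(v^*)'\Gamma_\pm v^*}}>0,\qquad\frac{\Phi(z_+)+\Phi(z_-)}2\ge p_0 .$$
Positivity of both scores forces $u^*\ne0$. If $v^*\neq0$, deleting it would increase both scores and give $P_0(u^*,b^*)>p_0$. Hence $v^*=0$ and $z\in T$.

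Now rescale $f^\delta$ as in Lemma 4.1. The scaling factors have a finite positive limit, so $(u,b)$ tends to a normalized optimum with scores $z$. The Lasso problem in Lemma 4.1 separates over the two blocks, and its second block is $\delta J(v;m,M(z^\delta),\epsilon_i)$. Hence
$$v=v(m,M(z^\delta),\epsilon_i)\to v(m,M(z),\epsilon_i).$$
By (8), $P(f^\delta,\epsilon_i)=P_0(u,b)+\delta F_i(M(z))+o(\delta)$. Comparing with (9) and using $P_0\le p_0$, we obtain $z\in Z_i$ and $P_0(u,b)=p_0+o(\delta)$. Then (8) at $r=\tau$ gives
$$P(f^\delta,\tau)=p_0+\delta\Psi_i(z)+o(\delta).$$
By (7), the scores of $f^\delta$ at radius $\tau$ also tend to $z$.

If (a) or (b) failed for arbitrarily small $\delta$, passing to such a subsequence for every $i$ would contradict (5) or (6). So both hold for all small $\delta$. ∎

### A.4 Proofs of Theorem 5.3 and Corollary 5.4

*Proof of Theorem 5.3.* Let $n=d-2$, $\Gamma=X_n'X_n$ and $m=\rho X_n'\mathbf1$, where $\rho>0$ is so small that $\|m\|_\infty\le\tau$. The factor $\rho$ only rescales the path, and all its nonzero points now have $r<\tau$.

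By Proposition 4.2, the number of times the first coordinate changes between zero and nonzero triples from $\mathcal L_n$ to $\mathcal L_{n+1}$. It therefore equals $3^{n-1}$ in $\mathcal L_n$. The first change occurs on leaving the zero pattern. So the nonzero patterns form $3^{n-1}$ runs, in which the first coordinate is alternately nonzero and zero. Choose one radius from each run, and list these radii in increasing order.

Let $H=e_1e_1'-\xi\Gamma$. For small $\xi>0$, the number $v_i'Hv_i$ is positive when the first coordinate of $v_i$ is nonzero, and negative otherwise. Theorem 5.2 gives the zigzag.

The second block of $\Sigma_+$ is $(c_+-c_0\xi)\Gamma+c_0e_1e_1'$. Its second diagonal entry is positive, so $c_+-c_0\xi>0$. Taking $\gamma=c_-/(c_+-c_0\xi)$ proves the last claim. ∎

*Proof of Corollary 5.4.* Take $\Gamma=I_N$ and $m_j\in(\epsilon_j,\epsilon_{j+1})$, where $\epsilon_{N+1}=\infty$. The $j$th coordinate of $v_i$ is $(m_j-\epsilon_i)^+$, which is nonzero exactly when $j\ge i$. For diagonal $H$, the equations $v_i'Hv_i=\pm1$ thus form a nonsingular triangular system. Solve it with the prescribed signs and apply Theorem 5.2. ∎

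### A.5 Proof of Theorem 5.5

**Step 1: the optimal classifier.** Let $\Sigma_\pm=\Sigma$, $\|\mu\|_\infty>\tau$ and $K=\log(\alpha_+/\alpha_-)>0$. Put
$$w=v(\mu,\Sigma,\epsilon)\ne0,\qquad\Delta=\sqrt{w'\Sigma w},\qquad f_\epsilon(x)=\mathrm{sign}(w'x+K/2).$$
By (1), the attack $x\mapsto x-y(\mu-\Sigma w)$ has radius $\epsilon$. It produces the classes $\mathcal N(\pm\Sigma w,\Sigma)$, whose Bayes classifier is $f_\epsilon$ and is unique almost everywhere. The corresponding Bayes accuracy bounds the robust accuracy of every Borel classifier. Since $w'\mu-\epsilon\|w\|_1=\Delta^2$, the classifier $f_\epsilon$ attains this bound. This proves optimality and uniqueness.

**Step 2: derivatives.** Dots denote derivatives in $\epsilon$, taken away from the finitely many kinks of the path. Let $w$ have support $S$ and signs $s$. By (1), $\Delta^2=(\mu_S-\epsilon s)'\Sigma_{SS}^{-1}(\mu_S-\epsilon s)$, so
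$$\dot\Delta=-\|w\|_1/\Delta<0,\qquad\Delta\ddot\Delta=s'\Sigma_{SS}^{-1}s-\dot\Delta^2\ge0. \tag{10}$$
The last inequality is Cauchy–Schwarz. The scores of $f_\epsilon$ at radius $\tau$ are $A\pm B$, where
$$A=\Delta+(\tau-\epsilon)\dot\Delta,\qquad B=\frac K{2\Delta},\qquad\dot A=(\tau-\epsilon)\ddot\Delta\ge0,\qquad\dot B>0 .$$

For $\epsilon<\tau$ we have $A<\Delta$, and hence
$$\frac{\alpha_+\varphi(A+B)}{\alpha_-\varphi(A-B)}=e^{K-2AB}>1 .$$
It follows that
$$\frac{d}{d\epsilon}P(f_\epsilon,\tau)=\alpha_+\varphi(A+B)(\dot A+\dot B)+\alpha_-\varphi(A-B)(\dot A-\dot B)>0 .$$
By continuity, $P(f_\epsilon,\tau)$ strictly increases on $[0,\tau]$.

The gap $G=\Phi(A+B)-\Phi(A-B)$ is positive, $\mathrm{VCRA}(f_\epsilon)=G^2/4$, and
$$\dot G=\big(\varphi(A+B)+\varphi(A-B)\big)\big(\dot B-\dot A\tanh(AB)\big). \tag{11}$$

**Step 3: a threshold.** Fix $\mu_0>\tau$ with $\mu_0-\tau>K/(2\mu_0)$. Take $\mu=(\mu_0,\delta m)$ and $\Sigma=(1)\oplus\Gamma$, with $m$ and $\Gamma$ chosen below. At $\epsilon=\delta r$ we have $w=(\mu_0-\delta r,\ \delta v(m,\Gamma,r))$. Let $c(r)=s'\Gamma_{SS}^{-1}s$, where $S$ and $s$ now belong to $v(m,\Gamma,r)$.

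As $\delta\to0$, uniformly over bounded $r$ other than the kinks, (10) gives
$$\Delta\to\mu_0,\qquad\dot\Delta\to-1,\qquad\ddot\Delta\to c(r)/\mu_0 .$$
Thus $A-B$ has a positive limit, so both accuracies exceed $1/2$ at these radii. The last factor in (11) tends to
$$\frac K{2\mu_0^2}-\frac{\tau\,c(r)}{\mu_0}\tanh\frac{K(\mu_0-\tau)}{2\mu_0}.$$
This is a positive multiple of $c^*-c(r)$, where $c^*>0$ depends only on $K$, $\tau$ and $\mu_0$.

**Step 4: crossing the threshold.** Let $n=d-2$, $a=a_{n+1}$, $m=X_{n+1}'\mathbf1$ and $\Gamma=\lambda X_{n+1}'X_{n+1}$. The factor $\lambda>0$ does not affect the sign patterns.

Consider a pattern in $\mathcal L_{n+1}$ that ends in $1$. Let $S\subset\{1,\dots,n\}$ and $s$ be the support and signs of its first $n$ coordinates. Let $Y$ consist of the columns of $X_n$ in $S$, and let $\rho_S$ be the distance from $\mathbf1$ to their span. Block inversion gives
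$$\lambda c=s'(Y'Y)^{-1}s+\frac{\big(1-2a\,\mathbf1'Y(Y'Y)^{-1}s\big)^2}{a^2(1+4\rho_S^2)},$$
where terms involving $Y$ vanish if $S$ is empty. Hence $\lambda a^2c\to1/(1+4\rho_S^2)$ as $a\to0$.

The identity $X_{j+1}^{-1}\mathbf1=(-X_j^{-1}\mathbf1,\,1/a_{j+1})$ shows that $X_n^{-1}\mathbf1$ has no zero entry. So $\rho_S=0$ exactly when $S=\{1,\dots,n\}$. We can therefore fix a small $a$, and then $\lambda$, such that $c>c^*$ on the patterns of full support and $c<c^*$ on all other patterns ending in $1$.

By Proposition 4.2 and induction, $\mathcal L_{n+1}$ has $2^n$ patterns of full support, and no two are adjacent. They all lie in the contiguous block of patterns ending in $1$. For small $\delta$, we thus obtain $2^{n+1}-1$ disjoint closed intervals in $[0,\tau]$ on which $G$ is alternately strictly decreasing and strictly increasing.

Take the two outermost endpoints. From each gap between consecutive intervals, take the endpoint with smaller $G$ if the gap follows a decreasing interval, and the one with larger $G$ otherwise. These $2^{n+1}=2^{d-1}$ radii form a zigzag. ∎

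### A.6 Proof of Theorem 6.1

We use two published facts.

**Fact 1** ([2, Theorems 1 and 2 and Remark 10], for the Pfaffian chain formed by $\varphi$ and $\Phi$). Call a *predicate* any Boolean combination of polynomial equations and inequalities in real variables $x_j$ and the values $\varphi(x_j),\Phi(x_j)$. Consider a first-order formula built from predicates with at most $q$ variables, quantifiers and further connectives, in which every variable ranges over a bounded interval. If the degrees of its polynomials sum to $D$, the set it defines has at most $(D+1)^{C(q)}$ connected components. The bound does not depend on the coefficients. It does not depend on the intervals either, since rescaling preserves the degrees of the chain. These sets belong to an o-minimal structure, so a function of one variable defined in this way is piecewise monotone [6, Chapter 3].

**Fact 2** ([4, 12]). Let $\Lambda_\omega(L)$ be the maximum length of a sequence over $L$ symbols with no equal neighbours and no alternating two-symbol subsequence of length $\omega+2$. Then $\Lambda_\omega(L)\le\omega\binom L2+1$. For fixed $\omega$, also $\Lambda_\omega(L)=O(L\log^*L)$.

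Fix a zigzag $\epsilon_1<\dots<\epsilon_N$ and optimal classifiers $f_1,\dots,f_N$. Since $\epsilon_i\le\tau$, every $\epsilon_i$-optimal classifier has positive scores at radius $\epsilon_i$. So Lemma 4.1 applies.

**Step 1: covering the optima by simple families.** A *family of type $(q,D)$* consists of classifiers $(w(\theta),b)$ with $w(\theta)\ne0$. The parameter $\theta\in\mathbb R^q$ is constrained by polynomial inequalities whose degrees sum to at most $D$. On this set, $w'\mu$, $\|w\|_1$ and $w'\Sigma_\pm w$ must be polynomials in $\theta$ of degree at most $D$.

By Lemma 4.1 and (1), the weight vector of each $f_i$, with support $S$ and signs $s$, satisfies
$$(\theta_1\Sigma_++\theta_2\Sigma_-)_{SS}\,w_S=\mu_S-\theta_3s\qquad\text{for some }\theta_1,\theta_2>0,\ \theta_3\ge0. \tag{12}$$

In case (a), $w_S$ is a positive multiple of
$$\mathrm{adj}\big((\theta_1\Sigma_++\theta_2\Sigma_-)_{SS}\big)(\mu_S-\theta_3s),$$
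whose entries are polynomials of degree at most $d$. Requiring these entries to have signs $s$ defines a family of type $(3,O(d^2))$. So $L\le3^d$ such families contain all the $f_i$.

In case (c), the Lasso matrix is diagonal. Hence $w_j$ has the sign of $\mu_j$ if $|\mu_j|>\epsilon_i$, and vanishes otherwise. So $L\le d$ of the same families suffice.

In case (b), put $E=\Sigma_--\gamma\Sigma_+$. By (12), $w_S$ lies in
$$V=\big((\Sigma_+)_{SS}\big)^{-1}\big(\mathrm{span}\{\mu_S,s\}+\mathrm{range}\,E_{SS}\big),\qquad\dim V\le k+2 .$$
The cone $\{w\in V:s_jw_j\ge0\text{ for all }j\in S\}$ is pointed and is cut out by at most $d$ inequalities. It thus has at most $d^{k+1}$ extreme rays. By Carathéodory's theorem, it is covered by at most $d^{(k+1)(k+2)}$ cones, each generated by $k+2$ of these rays, with repetition allowed. Parametrize each such cone by the coefficients of its generators. Then $w$ and $\|w\|_1=s'w_S$ are linear in the parameters. So $L\le d^{(k+1)(k+2)}3^d$ families of type $(k+2,O_k(1))$ contain all the $f_i$.

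In each case, restrict the families by bounding $\theta$, $b$, $\sigma_\pm$ and the scores at radii $0$ and $\tau$. Choose the bound large enough to keep $f_1,\dots,f_N$. Scores at intermediate radii are then bounded too. Call the resulting families $\mathcal F_1,\dots,\mathcal F_L$.

Using $\sigma_\pm$ and the scores as auxiliary variables, each set of radii below is defined by a formula as in Fact 1. Its shape depends only on $q$, and its total degree is $O_q(D)$. So each such set has at most $Q$ components, where $Q=d^{O(1)}$ in cases (a) and (c), and $Q=O_k(1)$ in case (b).

**Step 2: changes of family.** Label $i$ by the smallest $j$ such that $\mathcal F_j$ contains an $\epsilon_i$-optimal classifier. For $j<l$, let
$$W_{jl}=\{\epsilon\in[0,\tau]:\ \exists f\in\mathcal F_j\ \ \forall\tilde f\in\mathcal F_l,\ \ P(f,\epsilon)\ge P(\tilde f,\epsilon)\}.$$
If $i$ has label $j$, then $\epsilon_i\in W_{jl}$. If $i$ has label $l$, then $\epsilon_i\notin W_{jl}$, since otherwise $\mathcal F_j$ would also contain an optimum. As $W_{jl}$ has at most $Q$ components, every alternation of $j$ and $l$ has length at most $2Q+1$. The sequence of labels therefore consists of at most $\Lambda_{2Q}(L)$ constant runs.

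**Step 3: reversals within a family.** Let $h_j(\epsilon)$ be the infimum of the VCRA over the maximizers of $P(\cdot,\epsilon)$ in $\mathcal F_j$, defined wherever maximizers exist. If $i$ has label $j$, these maximizers at $\epsilon_i$ are $\epsilon_i$-optimal. The $\epsilon_i$-optimal classifiers with $\|w\|_2=1$ form a compact set, because their positive scores bound $b$. So $h_j(\epsilon_i)$ is the VCRA of an $\epsilon_i$-optimal classifier. By Definition 3.1, $h_j$ goes strictly up and down in turn along every run with label $j$.

Cover the domain of $h_j$ by three sets:

- the points near which $h_j$ is defined and nondecreasing;
- the points near which $h_j$ is defined and nonincreasing;
- all remaining points of the domain.

Each set has at most $Q$ components. The third contains no interval, by piecewise monotonicity. Hence the domain is covered by at most $3Q$ intervals or points on which $h_j$ is monotone. Each of these contains at most two radii of any one run, so every run has length at most $6Q$.

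We conclude that $N\le6Q\,\Lambda_{2Q}(L)$. The first bound in Fact 2 gives (a) and (c), and the second gives (b). ∎
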